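# Multi-Cut Matrix Models with Polynomial Potentials: Error Bounds Uniform in the Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite $N$ error bounds are proved for hermitian one-matrix models with an arbitrary confining polynomial potential of degree $d$. If every cut carries at least $m_0(d)$ eigenvalues, the error in the multi-cut form of the orthogonal polynomials is bounded by an explicit integral times a constant that depends only on $d$. Gaps may close and singular points of any order may occur. For two symmetric cuts and couplings in a compact set, Deo's formula holds away from the turning points with error $O(N^{-1/(d-1)})$, uniformly up to and including the merging of the cuts. This exponent is optimal. The smoothed two point function obeys the same bound. With no assumption on the cuts, the kernel near the diagonal differs from the sine kernel by at most $C_d$ divided by the distance to the nearest turning point.

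## 1. Introduction

All eigenvalue correlators of a hermitian matrix model are built from two consecutive orthogonal polynomials. Their large $N$ form gives the fine grained correlators, which oscillate on the scale of the level spacing, and also the smoothed ones. Brézin and Zee [1] proposed this form for one cut. Deo [2] proposed it for an even polynomial potential with two cuts, as an ansatz with error $O(1/N)$ and one conjectured phase. That paper also suggested using the ansatz to study the transition at which the cuts merge.

For a fixed potential the problem is solved. Bleher and Its [3] treated the quartic model. Deift, Kriecherbauer, McLaughlin, Venakides and Zhou [4] treated every confining real analytic potential, singular ones included. The dependence of smoothed multi-cut correlators on $N$ was worked out in [5–8], and extended to off-critical $\beta$-ensembles in [9, 10]. Analyticity was relaxed in [11]. On one interval, asymptotics with error $o(1)$ hold for broad classes of varying weights [12, 13].

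Much less is known about how the error depends on the couplings. Kriecherbauer, Schubert, Schüler and Venker [14] proved bounds that are uniform near a strictly convex potential. Near a phase transition there are double scaling theorems, each for one type of critical point and one window of couplings [15–18]. Each uses a local model adapted to its singularity. In a general family of potentials, turning points collide in any number and at any relative rates.

The present paper proves inequalities whose constants depend only on the degree. There are three results.

1. Suppose each cut carries at least a fixed number of eigenvalues. Then the error of the ansatz is bounded by the weight that the ansatz itself puts near the turning points and outside the cuts.
2. This weight is $O(N^{-1/(2d-1)})$ if the turning points stay bounded and no cut shrinks. For two symmetric cuts it is then $O(N^{-1/(d-1)})$, and this order of error is attained. Thus the error $O(1/N)$ in [2] is not uniform in the couplings, and the correct uniform exponent is $1/(d-1)$.
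3. For every potential of degree $d$ and every $N$, the kernel near the diagonal obeys a sine kernel estimate, and the mean density is within $C_d\log(N+1)/N$ of the equilibrium density in $L^1$.

To the author's knowledge, bounds with this uniformity are new. For one fixed regular potential, [4] gives a smaller pointwise error for the polynomials. The first two results exclude a newborn cut with only a few eigenvalues, the regime of [18]. The third includes it.

Three ideas are borrowed. Polynomials are constructed by discretizing a logarithmic potential, as in Totik [12]. The $L^2$ comparison with an ansatz goes back to Szegő and Widom [19]. Piorkowski [20] showed, for fixed weights on an interval, that a priori bounds can replace local parametrices. The main step here is an a priori bound that is uniform over all potentials of a given degree.

Section 2 states the results. Section 3 bounds the Christoffel function, and Section 4 deduces that the exact polynomials have slowly varying amplitudes. Section 5 compares them with the ansatz, and Section 6 evaluates the error. Sections 7 and 8 treat the kernel and the two point function. Section 9 concludes.

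## 2. Notation, Ansatz and Results

Let $V$ be a real polynomial of even degree $d\ge2$ with positive leading coefficient. The $N\times N$ hermitian matrix $M$ has law proportional to $e^{-N\operatorname{Tr}V(M)}dM$. Put $w=e^{-NV}$ and let $p_n=\kappa_nx^n+\cdots$, with $\kappa_n>0$, be orthonormal for $w$. Define

$$\psi_n=p_n\sqrt w,\qquad q_n(z)=\int\frac{p_n(x)w(x)}{z-x}dx,\qquad \Phi_n=\frac{q_{n,+}}{\sqrt w},\qquad R_n=\frac{\kappa_{n-1}^2}{\kappa_n^2}.$$

The subscripts $\pm$ denote boundary values from above and below, so $\operatorname{Im}\Phi_n=-\pi\psi_n$. The kernel, which is $N$ times that of [2], is

$$K(x,y)=\sum_{n<N}\psi_n(x)\psi_n(y)=\sqrt{R_N}\,\frac{\psi_N(x)\psi_{N-1}(y)-\psi_{N-1}(x)\psi_N(y)}{x-y}.\tag{2.1}$$

We use the standard description of the equilibrium density $\rho$ [21]. Its support is a union $E=\bigcup_{j=1}^\nu[a_j,b_j]$ of $\nu<d$ cuts. For a suitable real $\ell$, the functions

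$$g(z)=N\int\log(z-x)\rho(x)dx+\ell,\qquad \xi=g-\tfrac12NV$$

satisfy $\operatorname{Re}\xi\le0$ on $\mathbb R$, and $\xi(x)=i\pi N\int_x^\infty\rho$ on $E$. On the real axis $g$ and $\xi$ are taken from above. The derivative $\xi'$ is a polynomial multiple of $\prod_j\sqrt{(z-a_j)(z-b_j)}$, and $Q=(\xi')^2$ is a polynomial of degree $2d-2$.

The complex zeros of $Q$ are the *turning points*. Let $\delta(z)$ be the distance from $z$ to the nearest one, and put

$$\mathcal N(x)=\delta(x)|Q(x)|^{1/2},\qquad m_j=N\int_{a_j}^{b_j}\rho,\qquad D=b_\nu-a_1.$$

For $x\in E$, $\mathcal N(x)$ is comparable to the equilibrium number of eigenvalues within $\delta(x)/2$ of $x$.

**The ansatz.** It is a pair $p_n^\circ,q_n^\circ$ of functions analytic in $\mathbb C\setminus E$ and real on $\mathbb R\setminus E$. They have continuous boundary values, except for growth $O(|z-e|^{-1/4})$ at each endpoint $e$. They satisfy

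$$q^\circ_{n,\pm}=\mp2\pi i\,w\,p^\circ_{n,\mp}\ \text{ on }E,\qquad p_n^\circ\sim\kappa_n^\circ z^n,\quad q_n^\circ\sim\frac{z^{-n-1}}{\kappa_n^\circ}\ \text{ at }\infty,\qquad\kappa_n^\circ>0.\tag{2.2}$$

Such a pair is supplied by the usual theta function solution. By [4] and [22, Theorem 3.8 and Section 4.3], there is a matrix $\mathsf M=I+O(1/z)$, analytic off $[a_1,b_\nu]$ and with at most fourth-root singularities, whose jump $\mathsf M_-^{-1}\mathsf M_+$ is $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ on the cuts and any prescribed constant diagonal element of $SU(2)$ on each gap.

Let $\hat g=g+(n-N)g_E$, where $g_E$ is the complex Green function of $\mathbb C\setminus E$ with pole at infinity, real on $(b_\nu,\infty)$. Choose the gap jumps so that $(\mathsf M_{11}e^{\hat g},-2\pi i\mathsf M_{12}e^{-\hat g})$ is continuous across the gaps, and average this pair with its Schwarz reflection. The result has the boundary relation in (2.2). The product of its two members has jump $-4\pi iw$ times the squared modulus of the first, so it behaves as $h/z$ with $h>0$. Dividing both members by $\sqrt h$ gives (2.2).

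Set $\psi_n^\circ=2\sqrt w\operatorname{Re}p^\circ_{n,+}$ on $E$ and $\psi_n^\circ=\sqrt w\,p_n^\circ$ on $\mathbb R\setminus E$. On $E$ put

$$\sigma_n=2w|p_{n,+}^\circ|^2,\qquad \Phi_n^\circ=q^\circ_{n,+}/\sqrt w,$$

so that $\operatorname{Im}\Phi_n^\circ=-\pi\psi_n^\circ$ and $|\Phi_n^\circ|^2=2\pi^2\sigma_n$. Finally let

$$t_n=\frac{\kappa_n}{\kappa_n^\circ},\qquad \varepsilon_n=\int_E\frac{\sigma_n}{1+\mathcal N}\,dx+\int_{\mathbb R\setminus E}(\psi_n^\circ)^2dx.\tag{2.3}$$

The number $\varepsilon_n$ is computed from the ansatz and $Q$ alone.

**Theorem 1.** *For every $d$ and integer $r\ge0$ there are constants $m_0$ and $C$, depending only on $d$ and $r$, with the following property. Suppose that all $m_j\ge m_0$ and that $|n-N|\le r$. Let $k\in\{n,n-1\}$ and $\varepsilon=\varepsilon_n+\varepsilon_{n-1}$.*

*(a) One has $\|\psi_k-\psi_k^\circ\|^2_{L^2(\mathbb R)}+|t_k-t_k^{-1}|\le C\varepsilon_k$.*

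*(b) Let $Y=\left(\begin{smallmatrix}p_n&q_n\\p_{n-1}&q_{n-1}\end{smallmatrix}\right)$ and define $Y^\circ$ likewise. For nonreal $z$,*
$$\|Y(z)Y^\circ(z)^{-1}-I\|\le C\varepsilon\,(1+D/|\operatorname{Im}z|)^2.$$

*(c) For $x\in E$ with $\mathcal N(x)\ge m_0$,*
$$|\psi_k(x)-\psi_k^\circ(x)|\le C\varepsilon\,\frac D{\delta(x)}\sqrt{\sigma_n(x)+\sigma_{n-1}(x)}.$$

Call $V$ *symmetric two-cut* if it is even and $E=[-b,-a]\cup[a,b]$ with $0\le a<b$. The merged case $a=0$ is included when $\rho(0)=0$. Section 6 shows that in this class, for $a<x<b$,

$$\psi_n^\circ(x)=\sqrt{2\sigma_n(x)}\cos\Big(\pi N\int_x^b\rho+(n-N+\tfrac12)\phi+(-1)^n\eta-\frac\pi4\Big),\tag{2.4}$$

where $\phi$ and $2\eta$ lie in $[0,\pi/2]$ and

$$\sigma_n=\frac{x}{\pi\sqrt{(x^2-a^2)(b^2-x^2)}},\qquad \cos^2\phi=\frac{x^2-a^2}{b^2-a^2},\qquad e^{2i\eta}=\frac{b\cos\phi+ia\sin\phi}{x}.$$

This is the formula of [2], with the phase conjectured there.

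**Theorem 2.** *Suppose the turning points lie in $|z|\le\Lambda$ and every cut has length at least $1/\Lambda$. Then Theorem 1 applies for $N\ge N_0(d,r,\Lambda)$, and for these $N$ the following hold with $C=C(d,r,\Lambda)$.*

*(a) One has $\varepsilon\le CN^{-1/(2d-1)}$.*

*(b) If $V$ is symmetric two-cut, then $\varepsilon\le CN^{-1/(d-1)}$.*

*(c) The exponent in (b) is optimal for every even $d\ge4$. For the potential with $\rho\propto x^{d-2}\sqrt{1-x^2}$ and every open interval $I\subset(0,1)$, there is $c>0$ such that, for all large odd $N$,*
$$1-t_N\ge cN^{-1/(d-1)},\qquad \sup_I|\psi_N-\psi_N^\circ|\ge cN^{-1/(d-1)}.$$

No lower bound on the gaps or on the density is assumed. On a compact set of potentials of degree $d$, the supports, turning points and densities are uniformly bounded. Each symmetric cut has mass $1/2$, so one $\Lambda$ serves for all symmetric two-cut potentials in the set.

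For example, take $V=g_2x^2/2+g_4x^4/4$ with $g_4>0$ and $g_2\le-2\sqrt{g_4}$. The turning points are $0,\pm a,\pm b$. At a fixed distance from them, (2.4) has error $O(N^{-1/3})$ on compact sets of couplings, including the critical line $g_2=-2\sqrt{g_4}$.

**Theorem 3.** *There is $C_d$ such that for every $V$ of degree $d$, every $N\ge1$, and all real $x,y$ with $\delta(x)>0$ and $|x-y|\le\delta(x)/(16d)$,*

$$\left|K(x,y)-\frac{\sin\big(\pi N\int_y^x\rho\big)}{\pi(x-y)}\right|\le\frac{C_d}{\delta(x)}.\tag{2.5}$$

*Moreover $\int_{\mathbb R}|K(x,x)-N\rho(x)|\,dx\le C_d\log(N+1)$.*

The order $1/\delta$ in (2.5) is already attained in the Gaussian model [14, Theorem 1.5].

## 3. Christoffel Function

Constants $C,c>0$ depend only on $d$ and $r$ unless stated otherwise, and $\asymp$ denotes a two-sided bound with such constants. An increasing affine change of variable preserves the class of potentials and the quantities $\mathcal N,m_j,t_n,\varepsilon_n$. We use such changes freely.

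For real $x$ let $U_x$ be the disc $|z-x|<\delta(x)/(4d)$, and let $\lambda U_x$ be its concentric dilate. Five elementary facts are needed.

**(F1)** For $|z-x|\le\delta(x)/2$ one has $\delta(z)\asymp\delta(x)$, $|Q(z)|\asymp|Q(x)|$ and $|Q'(z)/Q(z)|\le C/\delta(x)$. On $U_x$ one has $|\sqrt{Q(z)/Q(x)}-1|\le1/2$. Both statements follow by factoring $Q$. Hence, for $x\in E$, the function $\xi$ continues from above to $U_x$ with $\xi(\bar z)=-\overline{\xi(z)}$, and in the upper half of $U_x$

$$2\operatorname{Re}\xi(z)\ge\mathcal N(x)\operatorname{Im}z/\delta(x).\tag{3.1}$$

**(F2)** Every bounded interval $I$ contains a point $x_I$ with $\delta(x_I)\ge c|I|$. Factoring $Q$ then gives $|I||Q(z)|^{1/2}\le C\mathcal N(x_I)$ whenever $\operatorname{dist}(z,I)\le2|I|$.

**(F3)** A set defined by upper and lower bounds on $\mathcal N$ has at most $C$ components. Indeed, $\mathcal N^2$ is piecewise polynomial, with bounded degree and a bounded number of pieces.

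**(F4)** If $x\notin E$, then $\operatorname{Re}\xi$ is monotone within $\delta(x)$ of $x$, with slope $\pm|Q|^{1/2}$. It therefore exceeds $\operatorname{Re}\xi(x)+c\mathcal N(x)$ on one of the intervals $x\pm[\delta(x)/4,\delta(x)/2]$. In particular $\operatorname{Re}\xi(x)\le-c\mathcal N(x)$.

**(F5)** Let $f$ be analytic in a disc of radius $R$ with real centre, and suppose $|f(z)|\le(R/|\operatorname{Im}z|)^C$. Then $|f|\le C'$ on the concentric disc of radius $R/2$. This is the sub-mean value inequality for $\log|f|$.

For $z$ in the upper half plane $\mathbb C^+$ put $\langle z\rangle=(1+|z|)^2/\operatorname{Im}z$. The hyperbolic distance from $i$ to $z$ is at most $\log\langle z\rangle$. For real $t$,

$$\frac1{2\langle z\rangle}\le\frac{|z-t|}{|i-t|}\le2(1+|z|).\tag{3.2}$$

Let $\|\cdot\|$ be the norm of $L^2(w)$, and put

$$S_n(z)=\Big(\sum_{k<n}|p_k(z)|^2\Big)^{1/2}=\sup_{\deg P<n}\frac{|P(z)|}{\|P\|}.$$

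Fix $L=4d+r+1$. Given a compact interval $I$, fix a smooth probability density $\beta$ supported in $I$, and put $g_\beta(z)=\int\log(z-t)\beta(t)dt$. Then $|e^{g_\beta(z)}|\asymp1+|z|$, with constants depending on $I$.

**Lemma 1.** *Let $n\le N+r$. With constants that may also depend on $I$,*
$$S_n(z)|e^{-g(z)}|\le C\langle z\rangle^C\sup_Ie^{-\operatorname{Re}\xi},\qquad z\in\mathbb C^+.$$
*If $\operatorname{dist}(0,E\cup I)\ge1/4$, the same bound holds at $z=0$ without the factor $\langle z\rangle^C$.*

*Proof.* Let $\theta_j$ be the fractional part of $m_j$, and put
$$f(z)=e^{-Lg_\beta(z)}\prod_j\Big(\frac{z-a_j}{|i-a_j|}\Big)^{\theta_j}.$$
By (3.2), $c\langle z\rangle^{-C}\le|f(z)|\le C$. Across $\mathbb R\setminus(E\cup I)$ the logarithm of $fe^{-g}$ jumps by integer multiples of $2\pi i$. So, for $\deg P<n$, the function $Pfe^{-g}$ is analytic off $E\cup I$ and vanishes at infinity. Cauchy's formula gives
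$$|Pfe^{-g}|(z)\le C\int_{E\cup I}\frac{|P|\sqrt w\,e^{-\operatorname{Re}\xi}}{|x-z|}dx.$$
Now apply the Cauchy–Schwarz inequality. In the last assertion $|f(0)|\ge c$, and the same argument applies. ∎

**Lemma 2.** *Let $0\in E$, $\delta(0)=1$ and $n\ge N-r$. If $\mathcal N(0)$ exceeds a constant, then*
$$S_n(z)|e^{-g(z)}|\ge c\langle z\rangle^{-C},\qquad z\in\mathbb C^+.$$

*Proof.* Take $I=[-\frac12,\frac12]$ and $\tilde\rho=N\rho-L\beta$. By (F1), $\tilde\rho\ge N\rho/2$ when $\mathcal N(0)$ is large. Let $\mu(t)=\int_{-\infty}^t\tilde\rho$. Choose $x_k\in E$ with $\mu(x_k)=k-\frac12$ for $1\le k\le N-L$, and put
$$P_0(z)=\prod_k(z-x_k),\qquad s(t)=\#\{x_k\le t\}-\mu(t),\qquad J(z)=\int\log(z-t)\,ds(t)=\int\frac{s(t)\,dt}{z-t}.$$
Since $|s|\le\frac12$, we have $|J'(z)|\le\pi/(2\operatorname{Im}z)$. Hence

$$|J(z)-J(i)|\le2\log\langle z\rangle.\tag{3.3}$$

For real $x$ with $\delta(x)>0$ put $y=\frac12\min(1,\delta(x))$. We claim that

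$$\operatorname{Re}J(x)\le\operatorname{Re}J(x+iy)+C.\tag{3.4}$$

This says that $\int h\,ds\ge-C$, where $h(t)=\frac12\log(1+y^2/(t-x)^2)$. Let $\lambda=\tilde\rho(x)$ and $y_1=\min(y,1/\lambda)$. For $|t-x|\le y$, (F1) gives $\tilde\rho\asymp\lambda$ and $|\tilde\rho'|\le C\lambda/y$.

The peak $h_1=(h-h(x+y_1))_+$ is at most $\log^+(y_1/|t-x|)$. Therefore
$$\int h_1\,ds\ge-\int h_1\tilde\rho\ge-C\lambda y_1\ge-C.$$
The remainder is $\int(h-h_1)ds=-\int_{|t-x|>y_1}sh'\,dt$. The range $|t-x|>y$ contributes $O(1)$.

The range $y_1<|t-x|<y$ is nonempty only if $\lambda y_1=1$. There $s\tilde\rho$ has a bounded primitive, because $s$ is a periodic function of $\mu$ with mean zero. Also $h'/\tilde\rho$ has supremum and total variation at most $C/(\lambda y_1)$. Integration by parts gives $O(1)$, which proves (3.4).

Let $u_1,\dots,u_{2d-2}$ be the real parts of the turning points, and put $Q_1(z)=\prod_j(z-u_j)/|i-u_j|$. One of the $u_j$ lies within $\delta(x)$ of $x$, so (3.2) gives $|Q_1(x)|\le Cy(1+|x|)^{2d-2}$.

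A constant multiple $P$ of $P_0Q_1^2$ satisfies
$$Pe^{-g}=e^{J-J(i)-Lg_\beta}Q_1^2.$$
Its degree is $N-r-5<n$. By (3.3) and (3.4), on the real axis
$$|P|\sqrt w\le|Pe^{-g}|\le C\langle x+iy\rangle^2y^2(1+|x|)^{4d-4-L}\le\frac C{1+|x|}.$$
Thus $\|P\|\le C$. By (3.2) and (3.3), $|Pe^{-g}|(z)\ge c\langle z\rangle^{-C}$ in $\mathbb C^+$. ∎

## 4. Amplitudes

Let $|n-N|\le r$, and let $p\ne0$ be a real linear combination of $p_n$ and $p_{n-1}$. Let $q,\psi,\Phi$ be the corresponding combinations. Since $q_+-q_-=-2\pi ipw$, the function $\Phi$ extends to an entire function with

$$\overline{\Phi(\bar z)}=\Phi(z)+2\pi i\psi(z).\tag{4.1}$$

Define the amplitude $H=\Phi e^\xi$. It is analytic in $U_x$ for $x\in E$, and $\pi\psi=-\operatorname{Im}(He^{-\xi})$ on $E$.

**Lemma 3.** *There is $A=A(d,r)\ge1$ with the following property. Let $0\in E$, $\delta(0)=1$ and $\mathcal N(0)\ge A$, and put $\tau=|p(i)e^{-g(i)}|$. Then*
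$$|H|\le C\tau\ \text{ on }\tfrac12U_0,\qquad \tau^2\le C\int_{U_0\cap\mathbb R}\psi^2.$$
*If also $\mathcal N(0)\le R$, then $|\Phi|\le C_R\tau$ on $[-R,R]$.*

*Proof.* Choose $\hat p$ so that $(p,\hat p)$ is the image of $R_n^{1/4}(p_n,p_{n-1})$ under an element of $SL_2(\mathbb R)$. The Christoffel–Darboux formula reads

$$S_n(z)^2\operatorname{Im}z=|p(z)|^2\operatorname{Im}\big(-\hat p(z)/p(z)\big).\tag{4.2}$$

The last factor is positive and harmonic in $\mathbb C^+$. Harnack's inequality and Lemmas 1 and 2, with $I=[-\frac12,\frac12]$, show that $T=pe^{-g}$ satisfies

$$c\langle z\rangle^{-C}\le|T(z)/T(i)|\le C\langle z\rangle^C.\tag{4.3}$$

By orthogonality, $pq$ equals a real constant plus $\int p^2w\,dx/(z-x)$. It therefore maps $\mathbb C^+$ into the lower half plane, and the Schwarz–Pick lemma gives $|(pq)'/(pq)|\le1/\operatorname{Im}z$. So (4.3) also holds for $\tilde T=qe^g=pq/T$.

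In the upper half of $U_0$, (4.1) gives

$$H(z)=\tilde T(z),\qquad \overline{H(\bar z)}=\tilde T(z)e^{-2\xi(z)}+2\pi iT(z).\tag{4.4}$$

Put $\tau_1=|T(i)|+|\tilde T(i)|$. By (3.1), (4.3) and (F5), $|H|\le C\tau_1$ on $\frac12U_0$. By (4.3) and (4.4), $|H|\ge c\tau_1$ at one of the points $\pm i/(16d)$.

Thus $H/\tau_1$ belongs to a compact family of analytic functions on $\frac12U_0$. This family depends only on $d$ and $r$, and does not contain zero. If $U'$ is a fixed small disc about $-i/(16d)$, it follows that
$$\sup_{U'}|H|\ge c\tau_1,\qquad \int_{\frac14U_0\cap\mathbb R}|H|^2\ge c\tau_1^2.$$
On $U'$, (4.4) gives $|H|\le C\tau+C\tau_1e^{-c\mathcal N(0)}$. Hence $\tau_1\le C\tau$ if $A$ is large.

On the real diameter, $2\pi^2\psi^2=|H|^2-\operatorname{Re}(H^2e^{-2\xi})$. By one integration by parts, the last term has integral $O(\tau_1^2/\mathcal N(0))$ over $\frac14U_0\cap\mathbb R$. Enlarging $A$ proves the second inequality.

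Finally, if $\mathcal N(0)\le R$, then $|Q|\le C_R$ on $|z|\le4R$. So $|\operatorname{Re}\xi|\le C_R$ on the upper half of that disc. Apply (4.3) to $\Phi=\tilde Te^{-\xi}$ and $\psi=Te^\xi$, and then use (4.1) and (F5). ∎

The constant $A$ is now fixed. Undoing the scaling, for $x\in E$ with $\mathcal N(x)\ge A$ we have

$$|H|\le C\mathcal A(x)\ \text{ on }\tfrac12U_x,\qquad\text{where}\quad \mathcal A(x)^2=\frac1{\delta(x)}\int_{U_x\cap\mathbb R}\psi^2.\tag{4.5}$$

The ansatz obeys a similar bound. Let $\Gamma(z,\gamma)$ be the Green function of $\overline{\mathbb C}\setminus E$, taken to be zero when $\gamma\in E$.

**Lemma 4.** *Let $|n-N|\le r+1$. There are points $\gamma_j\in[b_j,a_{j+1}]$ such that*

$$p_n^\circ q_n^\circ=\frac{\prod_{j<\nu}(z-\gamma_j)}{\prod_{j\le\nu}\sqrt{(z-a_j)(z-b_j)}}=\int_E\frac{\sigma_n(x)\,dx}{z-x},\tag{4.6}$$

$$|p_n^\circ e^{-g}|^2+|q_n^\circ e^g|^2\le C|p_n^\circ q_n^\circ|\exp\Big((2r+3)\Gamma(z,\infty)+\sum_j\Gamma(z,\gamma_j)\Big).\tag{4.7}$$

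*For $x\in E$, the amplitude $H_n^\circ=\Phi_n^\circ e^\xi$ is analytic in $U_x$ and $|H_n^\circ|^2\le C\sigma_n(x)$ there. Also $\sigma_n\asymp\sigma_n(x)$ on $U_x\cap\mathbb R$.*

*Proof.* By (2.2), the product $p_n^\circ q_n^\circ$ has boundary values $\mp i\pi\sigma_n$ and behaves as $1/z$ at infinity. Multiplied by the denominator in (4.6), it becomes a monic polynomial of degree $\nu-1$. This polynomial has alternating signs on successive cuts, which proves (4.6).

The function $\log|2\pi p_n^\circ e^{-2g}/q_n^\circ|$ vanishes on the interior of the cuts and has at most logarithmic growth at their endpoints. It is harmonic off $E$ except for logarithmic poles. These have coefficient $\pm1$ at each $\gamma_j\notin E$ and $2(n-N)+1$ at infinity. By the Phragmén–Lindelöf principle it is the corresponding combination of Green functions. This gives (4.7).

In the upper half of $U_x$ we have $H_n^\circ=q_n^\circ e^g$. By (2.2), its continuation satisfies

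$$\overline{H_n^\circ(\bar z)}=2\pi i\,p_n^\circ(z)e^{-g(z)}.\tag{4.8}$$

The interval $[x-\delta(x),x+\delta(x)]$ lies in $E$. Comparison with its complement bounds the Green functions in (4.7) by $C$ on $U_x$. All endpoints and all $\gamma_j$ are at least $\delta(x)$ from $x$, so (4.6) gives $|p_n^\circ q_n^\circ|\asymp\sigma_n(x)$ there. ∎

## 5. Orthogonality

This section proves Theorem 1. Let $k,l\in\{n,n-1\}$. The exact counterpart of $\varepsilon_k$ is
$$X_k=\int_E\frac{\psi_k^2}{1+\mathcal N}\,dx+\int_{\mathbb R\setminus E}\psi_k^2\,dx.$$
Let $\mathcal A_k$ be given by (4.5) with $\psi=\psi_k$. By (F1) and Lemma 4, for $x\in E$ with $\mathcal N(x)\ge A$,

$$\delta\mathcal A_k^2\le C\mathcal NX_k,\qquad \delta\sigma_l\le C\mathcal N\varepsilon_l.\tag{5.1}$$

**Lemma 5.** *If all $m_j\ge m_0$, with $m_0=m_0(d,r)\ge A$ sufficiently large, then for $f\in C^1(E)$*
$$\Big|\int_Ef\,\Phi_k\Phi_l^\circ\,dx\Big|\le C\sqrt{X_k\varepsilon_l}\ \sup_E\big(|f|+\delta|f'|\big).$$
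*The same holds with $\Phi_k^\circ$ and $\varepsilon_k$ in place of $\Phi_k$ and $X_k$.*

*Proof.* Normalize the supremum to $1$. By (F3), the sets $E\cap\{\mathcal N\le A\}$ and $E\cap\{\mathcal N>A\}$ have boundedly many components. We treat each component separately.

Let $I_0$ be a component of the first set. By (F2), $N\int_{I_0}\rho\le CA\le m_0$. Enlarge $I_0$ within its cut to an interval $I$ with $N\int_I\rho=m_0$. Then (F2) gives $\mathcal N(x_I)\ge cm_0\ge A$. These two requirements fix $m_0$.

We also have $\mathcal N(x_I)\le C$. If $\delta(x_I)\ge2|I|$, this follows from (F1) by comparison with a point of $I_0$. Otherwise $I$ contains an interval of length $\delta(x_I)/4$ ending at $x_I$, and so $\mathcal N(x_I)\le Cm_0$.

The last assertion of Lemma 3, centred at $x_I$, now gives
$$\int_{I_0}|\Phi_k|^2\le C\delta(x_I)\mathcal A_k(x_I)^2\le CX_k.$$
Also $\int_{I_0}|\Phi_l^\circ|^2\le C\varepsilon_l$. The Cauchy–Schwarz inequality bounds the contribution of $I_0$.

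On a component of the second set, write the integrand as $fH_kH_l^\circ e^{-2\xi}$ and integrate by parts. Here $|\xi'|=\mathcal N/\delta$. By (4.5), Lemma 4 and Cauchy's estimates,
$$\Big|\frac{fH_kH_l^\circ}{\xi'}\Big|\le\frac{C\delta\mathcal A_k\sqrt{\sigma_l}}{\mathcal N},\qquad \Big|\Big(\frac{fH_kH_l^\circ}{\xi'}\Big)'\Big|\le\frac{C\mathcal A_k\sqrt{\sigma_l}}{\mathcal N}.$$
The boundary terms are bounded by (5.1). Over the component, $\int\sigma_l/\mathcal N\le2\varepsilon_l$, while Fubini's theorem and (F1) give $\int\mathcal A_k^2/\mathcal N\le CX_k$. Cauchy–Schwarz finishes the proof. For $\Phi_k^\circ$, replace $\mathcal A_k$ by $\sqrt{\sigma_k}$. ∎

Consider the mixed Wronskian $B_{kl}=p_kq_l^\circ-q_kp_l^\circ$. Its jump across $\mathbb R\setminus E$ is $2\pi i\psi_k\psi_l^\circ$. Across $E$, (2.2) gives the jump
$$(q_{k,+}-q_{k,-})(p_{l,+}^\circ+p_{l,-}^\circ)-q_{k,+}p_{l,+}^\circ+q_{k,-}p_{l,-}^\circ=2i\operatorname{Im}(q_{k,+}p^\circ_{l,-}),$$
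and $q_{k,+}p^\circ_{l,-}=\frac i{2\pi}\Phi_k\Phi_l^\circ$. The function $B_{kl}$ has a limit at infinity and integrable endpoint singularities. Hence

$$B_{kl}(z)=B_{kl}(\infty)+\int\frac{j_{kl}(t)\,dt}{t-z},\qquad j_{kl}=\begin{cases}\dfrac1{2\pi^2}\operatorname{Re}(\Phi_k\Phi_l^\circ)&\text{on }E,\\[2mm] \psi_k\psi_l^\circ&\text{off }E.\end{cases}\tag{5.2}$$

**Proof of (a).** Since $zB_{kk}(z)\to t_k-t_k^{-1}$, Lemma 5 gives
$$|t_k-1|\le|t_k-t_k^{-1}|=\Big|\int j_{kk}\Big|\le C\sqrt{X_k\varepsilon_k}.$$
The function $p_kq_k^\circ$ has jump $-2\pi i\psi_k\psi_k^\circ$ on $E$ and behaves as $t_k/z$. Therefore

$$\int_E\psi_k\psi_k^\circ=t_k.\tag{5.3}$$

On $E$ we have $(\psi_k^\circ)^2=\sigma_k-\operatorname{Re}[(\Phi_k^\circ)^2]/(2\pi^2)$. So $\int_E(\psi_k^\circ)^2=1+O(\varepsilon_k)$, by (4.6) and Lemma 5. It follows that
$$Z:=\int_{\mathbb R}(\psi_k-\psi_k^\circ1_E)^2=2-2t_k+O(\varepsilon_k)\le C\sqrt{X_k\varepsilon_k}+C\varepsilon_k.$$
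The definitions also give $X_k\le2Z+4\varepsilon_k$. Together these imply $X_k\le C\varepsilon_k$, and (a) follows.

**Proof of (b).** Apply Lemma 5 to $f(t)=1/(t-z)$ and its conjugate. For $t\in E$ we have $\delta(t)\le\min(D,\delta(z)+|t-z|)$. With $y=|\operatorname{Im}z|$ this gives

$$|B_{kl}(z)-B_{kl}(\infty)|\le C\varepsilon\Big(\frac1y+\frac{\min(D,\delta(z))}{y^2}\Big).\tag{5.4}$$

By (2.2), $\det Y^\circ$ has no jump. It is therefore the constant $1/\alpha$, where $\alpha=\kappa_{n-1}^\circ/\kappa_n^\circ$.

To bound $\alpha$, note that $p^\circ_{n-1}q_n^\circ\sim\alpha z^{-2}$ and that its modulus on $E$ is $\pi\sqrt{\sigma_{n-1}\sigma_n}$. Integrating $(z-a_1)p^\circ_{n-1}q^\circ_n$ around $E$ gives $\alpha\le D$. Finally,

$$Y(Y^\circ)^{-1}=\alpha\begin{pmatrix}B_{n,n-1}&-B_{n,n}\\B_{n-1,n-1}&-B_{n-1,n}\end{pmatrix},\tag{5.5}$$

whose value at infinity is $\operatorname{diag}(t_n,t_{n-1}^{-1})$. Part (a) and (5.4) prove (b).

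**Proof of (c).** In the upper half of $\frac12U_x$ put $\hat B_{kl}=B_{kl}-\frac i{2\pi}\Phi_k\Phi_l^\circ$. By (5.2) it is real on the diameter, so it extends to the disc by reflection. From (3.1), (4.5), Lemma 4 and (5.1), with $y=\operatorname{Im}z>0$,
$$|\Phi_k\Phi_l^\circ|(z)\le C\varepsilon\,\frac{\mathcal N(x)}{\delta(x)}e^{-\mathcal N(x)y/\delta(x)}\le\frac{C\varepsilon}y.$$
Thus (5.4) and (F5) give $|\hat B_{kl}-B_{kl}(\infty)|\le C\varepsilon/\delta(x)$ on $\frac14U_x$.

By (5.5), $\Phi_k=\alpha(B_{k,n-1}\Phi_n^\circ-B_{k,n}\Phi_{n-1}^\circ)$. Replacing $B$ by $\hat B$ leaves this identity unchanged, because the two added terms cancel. Hence

$$|H_k-H_k^\circ|\le C\varepsilon\,\frac D{\delta(x)}\sqrt{\sigma_n(x)+\sigma_{n-1}(x)}\qquad\text{on }\tfrac14U_x.\tag{5.6}$$

This implies (c). ∎

## 6. Size of the Error

This section proves Theorem 2. Constants may now depend on $\Lambda$.

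Write $|Q(z)|^{1/2}=c_0\prod_i|z-z_i|^{1/2}$, where the $z_i$ are the $2d-2$ turning points. Since $\int_E|Q|^{1/2}=\pi N$, we have $c_0\ge cN$. Every cut contains an interval of length $c$ on which $\delta\ge c$. So $m_j\ge cN$, and Theorem 1 applies for large $N$.

We estimate $\varepsilon_n$ for $|n-N|\le r+1$. Put $F=p_n^\circ e^{-g}$. Then $\sigma_n=2|F|^2$ on $E$, and (F4) gives $(\psi_n^\circ)^2\le|F|^2e^{-c\mathcal N}$ off $E$.

**(a) General cuts.** Next to the $j$-th gap there is an interval $I\subset E$ of comparable length. Let $\Gamma_I\ge\Gamma$ be the Green function of its complement. The maximum principle, applied to $\Gamma_I(z,\gamma_j)+\log|z-\gamma_j|-\Gamma_I(z,\infty)$, gives
$$|x-\gamma_j|e^{\Gamma(x,\gamma_j)}\le C\max(|x-b_j|,|x-a_{j+1}|).$$
This is also trivially true if $\gamma_j\in E$.

So the factors in (4.6) and (4.7) that belong to this gap contribute at most $C(1+\operatorname{dist}(x,\{b_j,a_{j+1}\})^{-1/2})$. The gaps and the two outer endpoints are at least $1/\Lambda$ apart, so at most one of them contributes a large factor. If $e$ is the endpoint nearest to $x$, we obtain
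$$|F(x)|^2\le C(1+|x|)^C|x-e|^{-1/2}.$$
For $|x|\ge2\Lambda$ we have $\mathcal N\ge cN|x|^d$. Therefore

$$\varepsilon_n\le C\int_{-2\Lambda}^{2\Lambda}\frac{|F|^2}{1+\mathcal N}\,dx+Ce^{-cN}.\tag{6.1}$$

The other endpoint of the cut containing $e$ is at least $1/(2\Lambda)$ from $x$. Hence $\mathcal N\ge cN|x-e|^{1/2}\delta^{d-1}$.

Substitute $x=e\pm\vartheta^2$ with $\vartheta\ge0$. Let $\omega(\vartheta)$ be the distance from $\vartheta$ to the numbers $\sqrt{(\pm(\operatorname{Re}z_i-e))_+}$, one of which is zero. Then $\delta\ge\omega^2$ and $\vartheta\ge\omega$. Each of the boundedly many pieces of the integral in (6.1) is thus at most
$$C\int\frac{d\vartheta}{1+N\omega^{2d-1}}\le CN^{-1/(2d-1)}.$$

**(b) Two symmetric cuts.** Let $s_a=\sqrt{z^2-a^2}$ and $s_b=\sqrt{z^2-b^2}$, both asymptotic to $z$. Put
$$u=\frac{s_a+s_b}{\sqrt{b^2-a^2}},\qquad v=\frac{bs_a+as_b}{z\sqrt{b^2-a^2}}.$$
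These functions have no zeros in $\mathbb C^+$ and have modulus one on $E$. In $\mathbb C^+$ define

$$(p_n^\circ)^2=\frac{z\,e^{2g}}{2\pi s_as_b}\,u^{2(n-N)+1}v^{(-1)^n},\qquad q_n^\circ=\frac z{s_as_b\,p_n^\circ},\tag{6.2}$$

with $p_n^\circ>0$ on $(b,\infty)$.

The first expression is nonnegative on $\mathbb R\setminus E$. On $(0,a)$, for instance, its argument is
$$-\pi+\pi N+\pi(n-N+\tfrac12)+(-1)^n\pi/2\in2\pi\mathbb Z.$$
If $a>0$, it is regular at the origin, nonzero there for even $n$, and has a double zero there for odd $n$. So both functions extend by reflection to $\mathbb C\setminus E$. On $E$ we have $(z/s_as_b)_+=-2\pi iw|p^\circ_{n,+}|^2$, which gives (2.2). On $(a,b)$ we have $u=e^{i\phi}$ and $v=e^{2i\eta}$, which gives (2.4).

For real $|x|\le2\Lambda$ we have $1\le|u|\le C$ and $1\le|v|\le C\max(1,a/|x|)$. By parity,
$$|Q(x)|^{1/2}=c_0|x\,\Pi(x^2)s_as_b|,$$
where $\Pi$ is monic of degree $d/2-2$. When $a=0$ this uses $\rho(0)=0$.

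For $|x|<a/2$ we have $|F|\le C$. Since $\pm b$ are at distance at least $c$, we also have $\mathcal N\ge cN\delta^{d-1}$. This range contributes at most $CN^{-1/(d-1)}$ to (6.1).

For $|x|\ge a/2$ we have $|F|^2\le C|x/s_as_b|$. Let $\tilde\delta$ be the distance from $x^2$ to the squares of the turning points. The origin is a turning point, so $\delta\le|x|$ and $\tilde\delta\le3|x|\delta$. Consequently
$$\mathcal N\ge cN\tilde\delta^{\,d/2-1}|s_as_b|.$$
Substitute $x^2=e\pm\vartheta^2$, where $e$ is now the nearer of $a^2$ and $b^2$. Then $|s_as_b|\ge c\vartheta$, so $|F|^2|dx|\le C|d\vartheta|$. As in (a), $\tilde\delta\ge\omega^2$ and $\vartheta\ge\omega$, where $\omega$ is the distance to a set of at most $2d$ points. Thus $\mathcal N\ge cN\omega^{d-1}$, and integration proves (b).

**(c) Optimality.** Let $\rho=c_1x^{d-2}\sqrt{1-x^2}$ have mass one. Let $V'/2$ be the polynomial part of $\pi c_1z^{d-2}\sqrt{z^2-1}$. Then $\xi'=-\pi Nc_1z^{d-2}\sqrt{z^2-1}$, so the variational conditions hold. Thus $\rho$ is the equilibrium density of the symmetric two-cut potential $V$, with $a=0$ and $b=1$.

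Put $\epsilon=N^{-1/(d-1)}$ and $\Theta(\phi)=2\pi\int_{\cos\phi}^1\rho$. By (2.4) and parity,
$$\int_E(\psi_N^\circ)^2=1+\frac2\pi\int_0^{\pi/2}\sin(N\Theta+\phi)\,d\phi.$$
Here $\Theta'=2\pi c_1\cos^{d-2}\phi\sin^2\phi$ and $\Theta(\pi/2)=\pi$. For odd $N$, stationary phase at the two endpoints evaluates the last integral as
$$I_3\sin\frac\pi6-I_{d-1}\cos\frac\pi{2d-2}+o(\epsilon),\qquad I_k=\int_0^\infty e^{-2\pi c_1Nt^k/k}dt.$$
This is at most $-c\epsilon$ for large $N$. For $d>4$ the second term dominates, and for $d=4$ one uses $\sin\frac\pi6<\cos\frac\pi6$. By (5.3) and Cauchy–Schwarz, $t_N\le1-c\epsilon$.

Now suppose that $\psi_N-\psi_N^\circ=o(\epsilon)$ uniformly on $I$ along a sequence of odd $N$, and fix $x\in I$. By (5.6), the functions $(H_N-H_N^\circ)/\epsilon$ are bounded on $\frac14U_x$. Any subsequential limit $h$ satisfies $\operatorname{Im}(he^{-\xi})\to0$ on the real axis near $x$. Squaring and using the Riemann–Lebesgue lemma gives $h=0$.

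In this example $p_N^\circ e^{-g}$ is independent of $N$ and has no zeros in $\mathbb C^+$. So (4.4) and (4.8) show that $(p_N/p_N^\circ-1)/\epsilon\to0$ in the upper half of $\frac14U_x$.

On the other hand, $|p^\circ_{N-1}/p_N^\circ|=|u|^{-1}\le1$. Hence (5.4) and (5.5) give
$$p_N/p_N^\circ=t_N+O\big(\epsilon(y^{-1}+y^{-2})\big),\qquad y=\operatorname{Im}z>0.$$
By Vitali's theorem the convergence to zero extends to all of $\mathbb C^+$. For large fixed $y$ this contradicts $t_N\le1-c\epsilon$. ∎

## 7. Kernel

This section proves Theorem 3. Take $n=N$ and $r=0$. Lemma 5 is not used, so no condition on the $m_j$ is needed. There are three cases.

**Case 1: $x\in E$ and $\mathcal N(x)\ge A$.** Scale so that $x=0$ and $\delta(x)=1$. Choose the element of $SL_2(\mathbb R)$ in (4.2) so that $\hat p(i)=-ip(i)$. Then $|p(i)|=|\hat p(i)|=S_N(i)$. By Lemmas 1 and 3, the vector $\mathbf H$ of the two amplitudes satisfies $|\mathbf H|+|\mathbf H'|\le C$ on $\frac14U_0$.

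On the real axis the vector $\Psi=(p,\hat p)\sqrt w$ is
$$\Psi=\frac{\overline{\mathbf H}e^\xi-\mathbf He^{-\xi}}{2\pi i}.$$
Integrating the Christoffel–Darboux formula against $w$ gives $p\hat q-\hat pq=1$, that is, $\det(\overline{\mathbf H},\mathbf H)=2\pi i$. Replacing $\mathbf H(y)$ by $\mathbf H(x)$ costs $O(|x-y|)$, so
$$(x-y)K(x,y)=\det(\Psi(x),\Psi(y))=\frac i\pi\sinh(\xi(x)-\xi(y))+O(|x-y|).$$
Since $\xi(x)-\xi(y)=-i\pi N\int_y^x\rho$, this is (2.5).

**Case 2: $\mathcal N(x)\le A$.** We show that on any interval $I$ where $\mathcal N\le C$,

$$K(t,t)+N\rho(t)\le C/|I|.\tag{7.1}$$

Scale $I$ to $[-1,1]$. By (F2), $|Q|\le C$ on $|z|\le4$. This bounds $N\rho$, and it bounds the oscillation of $\xi$ on the upper half of that disc. Lemma 1 and conjugation symmetry give $|P\sqrt w|\le C|\operatorname{Im}z|^{-C}\|P\|$ on the disc whenever $\deg P<N$. Now (F5) proves (7.1).

Apply this to $I=[x-\delta(x)/2,x+\delta(x)/2]$ and use $K(x,y)^2\le K(x,x)K(y,y)$. Both terms on the left of (2.5) are then $O(1/\delta(x))$.

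**Case 3: $x\notin E$.** Scale as in Case 1. Use the last assertion of Lemma 1 with the interval supplied by (F4). In the original variable the result is

$$K(x,x)\le Ce^{-c\mathcal N(x)}/\delta(x).\tag{7.2}$$

The same bound holds at $y$, and the sine term vanishes. This gives (2.5).

It remains to integrate. By (F3) and (7.1), the set $\{\mathcal N\le A\}$ contributes at most $C$. On each component $I$ of $\{\lambda\le\mathcal N\le2\lambda\}$, (F2) gives
$$\int_I\frac{dx}{\delta}\le\frac{|I|\sup_I|Q|^{1/2}}\lambda\le C.$$
Sum over dyadic $\lambda\ge A$. Off $E$ the sum converges by (7.2). On $E$, (F1) gives $\mathcal N\le CN$, so there are at most $C\log(N+1)$ terms, each bounded by (2.5). ∎

## 8. Correlation Functions

At distinct points, the connected fine grained correlator of the normalized density is $-K(x,y)^2/N^2$. Define $K^\circ$ by the last expression in (2.1), with $\psi^\circ$ in place of $\psi$ and $\alpha=\kappa^\circ_{N-1}/\kappa_N^\circ$ in place of $\sqrt{R_N}$. The smoothed correlator is encoded in the connected two point function of the resolvent,
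$$W(z,z')=\Big\langle\operatorname{Tr}\frac1{z-M}\operatorname{Tr}\frac1{z'-M}\Big\rangle_c.$$

**Corollary 4.** *(a) Under the hypotheses of Theorem 1, with $n=N$ and $\varepsilon\le1$,*
$$\iint_{\mathbb R^2}(x-y)^2\,\big|K^2-(K^\circ)^2\big|\,dx\,dy\le C_dD^2\sqrt\varepsilon.$$

*(b) Under the hypotheses of Theorem 2(b), put $a_*=(-1)^Na$ and $s=s_as_b$. Then $\sqrt{R_N}=\frac12(b-a_*)+O(N^{-1/(d-1)})$ and*

$$W(z,z')=\frac1{2(z-z')^2}\left[\frac{(zz'-a^2)(zz'-b^2)-a_*b\,(z-z')^2}{s(z)s(z')}-1\right]+O\big(N^{-1/(d-1)}\big).\tag{8.1}$$

*The errors are uniform in $V$ for given $d$ and $\Lambda$, and in $z,z'$ on compact subsets of $\mathbb C\setminus\mathbb R$.*

The leading term of (8.1), including its dependence on the parity of $N$, is known [5–8]. The new part is the uniform error.

*Proof.* We have $\sqrt{R_N}=\alpha t_{N-1}/t_N$. Theorem 1(a) therefore bounds the $L^2(\mathbb R^2)$ norm of $(x-y)(K-K^\circ)$ by $CD\sqrt\varepsilon$, and that of $(x-y)(K+K^\circ)$ by $CD$. Cauchy–Schwarz gives (a).

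For (b), let $G(z)$ be the $2\times2$ matrix with entries
$$\int\frac{\psi_k\psi_l}{z-x}dx=p_{\min(k,l)}(z)\,q_{\max(k,l)}(z),\qquad k,l\in\{N,N-1\}.$$
The covariance formula for a determinantal process and (2.1) give
$$W=\frac12\iint\frac{(x-y)^2K(x,y)^2\,dx\,dy}{(z-x)(z-y)(z'-x)(z'-y)}=\frac{R_N\det(G(z)-G(z'))}{(z-z')^2}.$$
By Theorems 1(b) and 2(b), we may replace $p,q$ by $p^\circ,q^\circ$ with the stated error. Cauchy's estimate covers $z'$ near $z$.

Put $f_1=(b-a_*)z/s$ and $f_2=(z^2-a_*b)/s$. From (6.2),
$$p_N^\circ q_N^\circ=p_{N-1}^\circ q_{N-1}^\circ=\frac{f_1}{b-a_*},\qquad p_{N-1}^\circ q_N^\circ=\frac{f_2-1}{b-a_*}.$$
Expanding the last function at infinity gives $\alpha=(b-a_*)/2$. Since $f_2^2-f_1^2=1$, the leading term of $W$ is
$$\frac{f_2(z)f_2(z')-f_1(z)f_1(z')-1}{2(z-z')^2},$$
which is (8.1). ∎

## 9. Conclusion

The multi-cut form of the orthogonal polynomials has been proved as an inequality at finite $N$, for polynomial potentials whose cuts each carry at least $m_0$ eigenvalues. Its constants do not depend on the couplings, which may therefore vary with $N$. For two symmetric cuts and couplings in a compact set, the best uniform error away from the turning points is $N^{-1/(d-1)}$, and the smoothed two point function obeys the same upper bound. The sine kernel estimate and the bound on the mean density need no assumption on the cuts.

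Two questions are left open. One is a uniform formula for the polynomials when a cut carries fewer than $m_0$ eigenvalues. The other is whether the exponent $1/(2d-1)$ is optimal for general potentials.
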